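# Context-free Learning with Skip-grams

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are trained on unparsed text and judged by their cross-entropy. However, no efficient algorithm is known to approach the optimal cross-entropy on text from an arbitrary probabilistic context-free grammar (PCFG). Attaining the optimum is as hard as learning noisy parities. Past work has shown that $n$-gram counts come close to it on every hidden Markov model, but nested dependencies defeat $n$-grams, and the context-free case remained open. We give a polynomial-time approximation scheme. From independent strings of length at most $N$, drawn from *any* source, it learns a PCFG whose cross-entropy is within a factor $1+c$, plus $\varepsilon$, of that of the best PCFG with $M$ nonterminals. It takes time $\mathrm{poly}(|\Sigma|)\,(MN/\varepsilon)^{O(1/c)}$ and only counts pairs of substrings. When the source is itself a PCFG, a spectral step reduces this to $\mathrm{poly}(N,|\Sigma|)\,(M/\varepsilon)^{O(1/c)}$, with $\varepsilon$ now measured per symbol. Under a sparse noisy parity assumption, the exponent $1/c$ is optimal up to a constant. Overall, approximating the optimal perplexity of a PCFG costs about as much as it does for a hidden Markov model.

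## 1 Introduction

PCFGs are the standard probabilistic model of hierarchical syntax, and inducing them from raw strings has been studied since Horning (1969). Doing so efficiently and with guarantees is a long-standing open problem (see, e.g., Buhai et al., 2020; Clark & Fijalkow, 2020). The parameters are not identifiable (Hsu et al., 2012), and maximizing the likelihood is NP-hard (Cohen & Smith, 2012). Positive results therefore assume access to tree structure (Cohen et al., 2014) or restrict the grammar, for instance to be anchored (Clark & Fijalkow, 2020) or random and of uniform depth (Parley et al., 2026).

We study the problem under the measure by which language models are evaluated: given unparsed strings, can one efficiently find a model whose cross-entropy is close to that of the best small PCFG? Some slack is needed, because even finite automata encode noisy parities (Kearns et al., 1994). For hidden Markov models (HMMs), a little slack suffices. Sharan et al. (2018) show that $n$-grams of order $(\log M)/\varepsilon$ predict any $M$-state HMM with KL error $\varepsilon$ per symbol. Their argument needs the past and the future to share little information, which fails for PCFGs. On random palindromes of length $N$, any predictor with a window of $o(N)$ symbols pays almost twice the entropy.

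We answer the question positively with an idea from parallel parsing. To recognize context-free languages with log-depth transformers, Jerad et al. (2026), building on Ruzzo (1980) and Rytter (1985), cut parse trees into *items* and *slashed items*, i.e., subtrees with at most one hole. Two properties make this work. Every tree, however unbalanced, can be cut evenly into such pieces. Moreover, a piece is located by four indices, so one can afford to try all locations.

Our first result uses the same two properties for learning. We cut the hidden tree into pieces of roughly equal *information*, and count every substring and pair of substrings that could be a piece. Forgetting the nonterminals and counting spurious pieces costs $O(\log(MN/\varepsilon))$ nats per piece. This is a $c$ fraction of the total once each piece carries $1/c$ times as much information.

We then ask whether long strings must be this expensive. For context-free sources they need not be. We prove that, apart from a matrix of small norm, the pair counts of a PCFG have rank $O(M^4)$ regardless of the string lengths. Discarding the top singular directions therefore removes most of the spurious counts, and the resulting exponent matches the one known for HMMs. Table 1 collects our results.

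| Source | Excess cross-entropy | Samples | Reference |
|---|---|---|---|
| Arbitrary | $c\cdot\mathrm{OPT}_M+\varepsilon$ | $\mathrm{poly}(\lvert\Sigma\rvert)\,(MN/\varepsilon)^{O(1/c)}$ | Thm. 3.3 |
| PCFG | $c\cdot H+\varepsilon\bar n$ | $\mathrm{poly}(N,\lvert\Sigma\rvert)\,(M/\varepsilon)^{O(1/c)}$ | Thm. 4.1 |
| PCFG | $\varepsilon\bar n$ | $\mathrm{poly}(N)\,\lvert\Sigma\rvert^{O(\log(M/\varepsilon)/\varepsilon)}$ | Cor. 4.3 |
| PCFG, conditional lower bound | $c\cdot H+\varepsilon\bar n$ | $M^{\Omega(1/c)}$ | Thm. 5.2 |

*Table 1. Samples needed by polynomial-time learners. $H$ is the entropy of the source and $\bar n$ its mean string length.*

## 2 Preliminaries

Let $\Sigma$ be an alphabet with $|\Sigma|\ge2$. We write $w_{(i,j]}=w_{i+1}\cdots w_j$. A **source** $D$ is a distribution on nonempty strings, with entropy $H(D)$ and mean length $\bar n\ge1$. Logarithms are natural, and $c,\varepsilon,\delta\in(0,1/2]$.

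### 2.1 Probabilistic Context-free Grammars

A **PCFG** $G$ assigns to each nonterminal a distribution over its rules. We assume that derivations from every nonterminal terminate almost surely. The start symbol $\mathrm S$ then induces a distribution $P_G$ on strings. The **cross-entropy** of $G$ is
$$L_D(G)=\mathbb E_{w\sim D}\big[-\ln P_G(w)\big]=H(D)+\mathrm{KL}(D\,\|\,P_G).$$
Let $\mathcal G_M$ be the set of PCFGs with at most $M$ nonterminals in **Chomsky normal form**, i.e., with rules $\mathrm A\to\mathrm{BC}$ and $\mathrm A\to a$. We place no restriction on ambiguity, depth or rule probabilities. We write $\mathrm{OPT}_M(D)=\inf_{G\in\mathcal G_M}L_D(G)$.

A **parse tree** is a binary tree labeled by nonterminals, each of whose leaves emits one terminal. Each node has a **span** $(i,j]$, and distinct nodes have distinct spans. For a sentential form $\alpha$, the **inside weight** $\beta(\mathrm A,\alpha)$ is the total probability of the partial derivation trees with root $\mathrm A$ and frontier $\alpha$.

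### 2.2 Skip-grams

Fix an integer $k\ge2$. A **window** is an interval of between $1$ and $k$ positions. A **skip-gram** is a pair of windows $I=(i,i']$ and $J=(j,j']$ with a nonempty **gap** $(i',j]$ between them. For nonempty strings $u,v$ of length at most $k$, let
$$f(u)=\mathbb E\,\#\{I: w_I=u\},\qquad C(u,v)=\mathbb E\,\#\{(I,J): w_I=u,\ w_J=v\}.$$
We write $\hat D,\hat f,\hat C$ for the empirical versions computed from $m$ independent samples.

All other parameters are determined by $k$, $M$, $c$ and $|\Sigma|$:
$$Z=M(k+1)^2,\qquad \lambda=\ln(2Z),\qquad W=320\lambda/c,\qquad K=e^{8\lambda},$$
$$V=Ze^W+|\Sigma|+1,\qquad h=k\ln(8|\Sigma|),\qquad \eta=\frac1{3k^2Vh}.$$
A sample is **accurate** if $\hat D-D$, $\hat f-f$ and $\hat C-C$ each have entrywise Euclidean norm at most $\eta$.

**Lemma 2.1.** *Suppose $\mathbb E|w|^4\le N^4$. A sample of size*
$$m=\big\lceil 3k^4N^4/(\delta\eta^2)\big\rceil=\mathrm{poly}(N,|\Sigma|,1/\delta)\,(Mk)^{O(1/c)}$$
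*is accurate with probability at least $1-\delta$.*

*Proof.* Each of the three statistics averages $m$ independent nonnegative vectors whose entries sum to at most $(k|w|)^2$. Its mean squared error is thus at most $k^4N^4/m$. Apply Markov's inequality and a union bound. ∎

## 3 Learning from General Sources

Throughout this section, $G\in\mathcal G_M$ is a grammar with $L_D(G)<\infty$. It appears only in the analysis. Full proofs are in Appendix A.1.

### 3.1 Pieces and Parse Trees

A **piece** of a parse tree is a set of nodes of one of three kinds:

- an **item piece** is a complete subtree, with frontier $u\in\Sigma^+$;
- a **slashed piece** is a subtree minus the subtree of a proper descendant, with frontier $u\mathrm Bv$, where $uv$ is nonempty;
- a **fork** is a single internal node, with frontier $\mathrm{BC}$.

A piece with root label $\mathrm A$ and frontier $\alpha$ has **surprisal** $-\ln\beta(\mathrm A,\alpha)$. Its **length** is the number of terminals in $\alpha$. It is **light** if its surprisal is at most $W$ and its length is at most $k$. The surprisal accounts for all ways of deriving the frontier, which is why ambiguity will do no harm.

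We **contract** a parse tree as follows. Start with one piece per node. While the union of some piece with one of its child pieces is a light piece, merge the first such pair in preorder. These merges are the rake and compress steps of Miller & Reif (1985), stopped early.

Replacing every nonterminal in a frontier by one symbol $\mathrm X$ gives the **template** of the piece: $u$, $u\mathrm Xv$ or $\mathrm{XX}$. The templates $r$ of a contracted tree, read as rules $\mathrm X\to r$, derive its yield from $\mathrm X$.

Strings that could fit in a single piece are handled separately. Let
$$\mathcal S=\Sigma\cup\{w:|w|\le k,\ P_G(w)\ge e^{-W}\},$$
so that $|\mathcal S|\le V$. Draw $w\sim D$, draw a parse tree from $G$ conditioned on the yield $w$, and contract it. Define
$$\mu(r)=\mathbb E\big[\mathbf 1\{w\notin\mathcal S\}\cdot\#\{\text{pieces with template }r\}\big],\qquad \tau=\sum_r\mu(r).$$

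**Lemma 3.1 (Decomposition).** *The following hold.*

1. *$\mu$ is supported on at most $V$ templates, each of length at most $k$.*
2. *$\tau\le16\big(L_D(G)/W+\bar n/k\big)$.*
3. *There are weights $\rho(r)\ge0$ with $\sum_r\rho(r)\le1$ such that*
$$\sum_r\mu(r)\ln\frac1{\rho(r)}\le\mathbb E\Big[\mathbf 1\{w\notin\mathcal S\}\ln\frac1{P_G(w)}\Big]+2\lambda\tau .$$

*Proof intuition.* A constant fraction of the adjacent pairs in any tree of pieces have a shape that allows merging. When contraction stops, all of these pairs are too heavy, so there are few pieces. Recording the label and shape of a piece costs only $\lambda$ nats.

### 3.2 From Scores to Grammars

Let $g$ be a nonzero, finitely supported assignment of nonnegative **scores** to the templates other than $\mathrm{XX}$. We define a grammar $\hat G(g)$ with two nonterminals:
$$\mathrm S\to w\ \ \big[(1-\tfrac1k)\hat D(w)\big],\qquad \mathrm S\to\mathrm X\ \ \big[\tfrac1k\big],$$
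$$\mathrm X\to\mathrm{XX}\ \ \big[\tfrac14\big],\qquad \mathrm X\to a\ \ \big[\tfrac1{2|\Sigma|}\big],\qquad \mathrm X\to r\ \ \Big[\tfrac{g(r)}{4\|g\|_1}\Big].$$
Probabilities of identical rules add. Each $\mathrm X$ produces at most $3/4$ copies of $\mathrm X$ in expectation, so derivations terminate.

Ideally $g$ would equal $\mu$, but $\mu$ depends on trees we never see. A very crude substitute is enough. Let $\mathcal F=\{r\ne\mathrm{XX}:\mu(r)\ge3\eta\}$. We call $g$ **adequate** if
$$\|g\|_1\le K\bar n\qquad\text{and}\qquad\sum_{r\in\mathcal F}\frac{\mu(r)^2}{g(r)}\le K\bar n .$$

**Lemma 3.2 (Crude scores suffice).** *If the sample is accurate and $g$ is adequate, then*
$$L_D(\hat G(g))\le(1+c)\,L_D(G)+328\,\lambda\bar n/k .$$

### 3.3 Implementing the Learner by Counting

The simplest scores count every place where a piece could be.

> **Algorithm 1.** Learning from a general source
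> 1. For every $u$, set $g(u)=g(u\mathrm X)=g(\mathrm Xu)=\hat f(u)$.
> 2. For all nonempty $u,v$, set $g(u\mathrm Xv)=\hat C(u,v)$.
> 3. Return $\hat G(g)$.

**Theorem 3.3.** *Let $D$ be any source on strings of length at most $N$. For a suitable $k$, Algorithm 1 uses $\mathrm{poly}(|\Sigma|,1/\delta)\,(MN/\varepsilon)^{O(1/c)}$ samples and time, and with probability at least $1-\delta$ returns a PCFG $\hat G$ with*
$$L_D(\hat G)\le(1+c)\,\mathrm{OPT}_M(D)+\varepsilon .$$

## 4 Learning from Context-free Sources

Theorem 3.3 raises the string length to the power $O(1/c)$. Intuitively, a window has about $N$ candidate partners of which only a few are real, and each piece pays $\log N$ for the confusion. The $n$-gram bound for HMMs has no such term. We now show that it can be avoided whenever the source is itself a PCFG.

**Theorem 4.1.** *Let $D=P_G$ for some $G\in\mathcal G_M$, and suppose $\mathbb E|w|^4\le N^4$. For a suitable $k$, Algorithm 2 below uses $\mathrm{poly}(N,|\Sigma|,1/\delta)\,(M/\varepsilon)^{O(1/c)}$ samples and time polynomial in their total length. With probability at least $1-\delta$, it returns a PCFG $\hat G$ with*
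$$\mathrm{KL}(D\,\|\,P_{\hat G})\le c\,H(D)+\varepsilon\bar n .$$
*The degrees of both polynomials are absolute constants.*

We first show that the spurious counts have low rank, and then remove them. Full proofs are in Appendix A.2.

### 4.1 Linked Windows

A skip-gram $I=(i,i']$, $J=(j,j']$ is **linked** in a parse tree if the tree has nodes with spans $(p,q]$ and $(p',q']$ such that
$$i\le p<p'\le i'\qquad\text{and}\qquad j\le q'<q\le j'.$$
In other words, some slashed item has a nonempty left part inside $I$ and a nonempty right part inside $J$. For a tree drawn from $G$, split the expected counts into linked and unlinked skip-grams:
$$C=C^{\mathrm{lk}}+C^{\mathrm{un}}.$$

**Lemma 4.2 (Low rank plus sparse).** *Let $D=P_G$ with $G\in\mathcal G_M$ and $\mathbb E|w|^2<\infty$. Then $\operatorname{rank}C^{\mathrm{un}}\le54M^4$, and*
$$\sum_vC^{\mathrm{lk}}(u,v)\le2k^3f(u),\qquad\sum_uC^{\mathrm{lk}}(u,v)\le2k^3f(v).$$

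*Proof intuition.* Follow the path from the root to the gap. The symbols of $I$ hang to its left and those of $J$ to its right. If the two sides interleave, the windows are linked, and this can happen for only $2k^3$ partners of any window. Otherwise, four nonterminals separate everything that generates $I$ from everything that generates $J$.

### 4.2 Removing the Low-rank Part

Let $U=\{u:\hat f(u)\ge2\eta\}$ and $F=\sum_{u\in U}\hat f(u)$. We restrict all matrices to $U\times U$, and write $Y^\circ(u,v)=Y(u,v)/\sqrt{\hat f(u)\hat f(v)}$.

> **Algorithm 2.** Learning from a context-free source
> 1. By a truncated singular value decomposition, find $A$ of rank at most $54M^4$ that minimizes $\|(\hat C-A)^\circ\|_{\mathrm{op}}$ up to an additive $1$. Set $R=\hat C-A$.
> 2. For $u\in U$, set $g(u)=g(u\mathrm X)=g(\mathrm Xu)=\hat f(u)$.
> 3. For $u,v\in U$, set $g(u\mathrm Xv)=|R(u,v)|+\hat f(u)\hat f(v)/F$.
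> 4. Return $\hat G(g)$, or an arbitrary grammar if $U$ is empty.

The residual $R$ need not recover $C^{\mathrm{lk}}$, because truncation may also remove part of the signal. However, the removed part has low rank and small norm, so the product term in step 3 covers it.

Choosing $c$ proportional to $\varepsilon/\ln|\Sigma|$ gives a purely additive guarantee.

**Corollary 4.3.** *In the setting of Theorem 4.1, $\mathrm{poly}(N,1/\delta)\,|\Sigma|^{O(\log(M/\varepsilon)/\varepsilon)}$ samples suffice for $\mathrm{KL}(D\,\|\,P_{\hat G})\le\varepsilon\bar n$.*

By the chain rule, this bounds the average KL error of next-symbol prediction. The predictions of $\hat G$ can be computed in polynomial time (Stolcke, 1995). For $\varepsilon\ge1/M$, the exponent is $O((\log M)/\varepsilon)$, as in the bound of Sharan et al. (2018) for HMMs.

## 5 Optimality of the Exponent

Sharan et al. (2018) derive lower bounds for HMMs from random constraint satisfaction. We adapt their approach to multiplicative error, using sparse learning parity with noise (LPN) over a large field (Alekhnovich, 2003; Dao et al., 2023).

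**Assumption 5.1 (Sparse LPN).** For a prime $p$ and a constant $\ell$, draw $s\in\mathbb F_p^{\ell p}$ uniformly. A sample is $(x,\langle x,s\rangle+e)$, where $x$ is uniform among the vectors with exactly $\ell$ nonzero entries, and $e$ is $0$ with probability $0.9$ and uniform otherwise. There is a constant $\kappa>0$ such that, for every large enough $\ell$, no $\mathrm{poly}(p)$-time algorithm distinguishes $p^{\kappa\ell}$ such samples from samples with uniform labels with advantage $1/3$ for all large $p$.

**Theorem 5.2.** *Under Assumption 5.1, the following holds for every small enough constant $c$. No polynomial-time learner that outputs an efficiently evaluable distribution $Q$ achieves $\mathrm{KL}(P_G\|Q)\le c\,H(P_G)+\bar n$, with probability $0.9$ for every $G\in\mathcal G_M$, from $M^{\kappa/(100c)}$ samples. This holds even when $|\Sigma|\le M^2$ and all strings have length $O(1/c)$.*

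The exponent in Theorems 3.3 and 4.1 therefore cannot be improved to $o(1/c)$. The proof is in Appendix A.3.

## 6 Discussion

**Fragments and compression.** Forgetting a hidden state at phrase boundaries is the principle behind the universality of Ziv & Lempel (1978). Ganardi et al. (2019) and Munro et al. (2021) obtain universal codes for trees by cutting them into fragments, but their encoders see the tree. Ours never does, and it competes with the entropy of the string, which can be far below the entropy of the tree. Algorithm 1 resembles unsupervised data-oriented parsing (Bod, 2006), which counts the fragments of all possible trees. To our knowledge, no worst-case guarantee of this kind was known for such methods.

**Spectral methods.** Spectral learners for grammars look for structure in a low-rank matrix (Bailly et al., 2013; Cohen et al., 2014). Algorithm 2 instead discards the low-rank part of the counts and keeps the residual. This is closer to separating direct dependencies from latent ones in graphical models (Chandrasekaran et al., 2012) and in protein contact prediction (Qin & Colwell, 2018). Lemma 4.2 shows that every PCFG with a finite second moment of length admits such a separation, with no incoherence assumption.

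**Limitations.** The learned grammar has many more rules than $G$, and we make no claim that it recovers the parse trees of $G$. The constants in our exponents are large and unoptimized. We do not know whether the dependence on $N$ in Theorem 4.1 can be achieved for arbitrary sources.

## 7 Conclusion

It was known that counting substrings gives near-optimal perplexity on finite-state sources. We showed that counting *pairs* of substrings does the same for all PCFGs, in polynomial time for every fixed approximation ratio and with a conditionally optimal exponent. The reason is the one that makes context-free recognition parallelizable: a parse tree can be cut evenly into pieces that each touch at most two stretches of the string.

## A Proofs

### A.1 General Sources

#### Proof of Lemma 3.1

**Total weight.** For every nonterminal $\mathrm A$, we have $\sum_u\beta(\mathrm A,u)=1$ and $\sum_{\mathrm B,\mathrm C}\beta(\mathrm A,\mathrm{BC})\le1$. For fixed lengths $l,l'$, we also have
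$$\sum_{\mathrm B}\ \sum_{|u|=l,\ |v|=l'}\beta(\mathrm A,u\mathrm Bv)\le1 .$$
Indeed, this sum is the expected number of nodes, in a tree grown from $\mathrm A$, with exactly $l$ leaves to their left and $l'$ to their right. There is at most one such node. In particular, surprisals are nonnegative.

The **shape** of a piece is its kind together with the lengths of its terminal strings. The number of shapes of length at most $k$ is
$$1+k+\Big(\tbinom{k+2}2-1\Big)\le(k+1)^2.$$
For a template $r$ of length at most $k$, let $b(r)$ be the sum of $\beta(\mathrm A,\alpha)$ over all $\mathrm A$ and all frontiers $\alpha$ with template $r$. By the bounds above, $\sum_rb(r)\le Z$. We set $\rho=b/Z$.

Every piece of a contracted tree is a single node or is light. Its template is therefore $\mathrm{XX}$, a single terminal, or one of at most $Ze^W$ templates with $b(r)\ge e^{-W}$. This proves part 1.

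**Number of pieces.** Fix $w\notin\mathcal S$ with $P_G(w)>0$, and a contracted parse tree of $w$. Let it have $t$ pieces with total surprisal $s$. We have $t\ge2$, since $t=1$ would put $w$ in $\mathcal S$.

Call a parent–child pair of pieces *compatible* if the child is an item piece or both pieces are slashed. The union of a compatible pair is a piece. Its length is the sum of the two lengths. Its surprisal is at most the sum of the two surprisals. To see this, glue any partial tree with the child's root and frontier into any partial tree with the parent's root and frontier. This multiplies their probabilities, and it is injective because the gluing node is identified by its span.

Give each piece the cost $\text{surprisal}/W+\text{length}/k$. Contraction has stopped, so the two costs in every compatible pair sum to more than $1$. Each piece lies in at most two compatible pairs, since a fork is never compatible with its parent. The number $e$ of compatible pairs thus satisfies $e\le2(s/W+|w|/k)$.

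Suppose there are $a$ item pieces, and hence $a-1$ forks. Let $a'$ be the number of slashed pieces whose child is slashed. Then $e=a+a'$. Every other slashed piece is the parent of an item piece or of a fork, so there are at most $2a-1$ of them. Hence $t\le4a+a'\le4e$, and
$$t\le8\,(s/W+|w|/k).\tag{1}$$

**Total surprisal.** The *skeleton* $\sigma$ of a contracted tree lists the root label and the shape of each piece in preorder. It determines the tree of pieces and, together with $w$, every frontier. So $t$ and $s$ are functions of $(\sigma,w)$.

A parse tree of $w$ with skeleton $\sigma$ consists of one partial tree per piece, each with a prescribed root and frontier. The total probability of these parse trees is therefore at most $e^{-s}$. That is,
$$s\le\ln\frac1{P_G(w)}+\ln\frac1{\Pr[\sigma\mid w]}.$$
There are at most $Z^t$ skeletons with $t$ pieces, so $\sum_\sigma e^{-\lambda t(\sigma)}\le\sum_{t\ge1}2^{-t}=1$. By Gibbs' inequality, the entropy of $\sigma$ given $w$ is at most $\lambda\bar t$, where $\bar t=\mathbb E[t\mid w]$. Hence
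$$\mathbb E[s\mid w]\le\ln\frac1{P_G(w)}+\lambda\bar t.\tag{2}$$

**Conclusion.** Take expectations in (1), substitute (2) and use $8\lambda/W\le1/2$. This gives
$$\bar t\le16\Big(\frac1W\ln\frac1{P_G(w)}+\frac{|w|}k\Big).$$
Summing over $w\notin\mathcal S$ with weights $D(w)$ proves part 2.

For a piece with template $r$, $\ln(1/\rho(r))$ is at most its surprisal plus $\ln Z\le\lambda$. By (2), the expected sum of $\ln(1/\rho(r))$ over the pieces of $w$ is at most $\ln(1/P_G(w))+2\lambda\bar t$. Summing over $w\notin\mathcal S$ in the same way proves part 3. ∎

#### Proof of Lemma 3.2

Write $Q=P_{\hat G(g)}$. Any template of length at most $k$ can be derived from $\mathrm X$ with at most $k$ uses of $\mathrm X\to\mathrm{XX}$ and at most $k$ uses of rules $\mathrm X\to a$. We call this *spelling out* the template. It has probability at least $e^{-h}$. We also use that $1-D(\mathcal S)\le\tau$.

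**Strings in $\mathcal S$.** If $D(w)\ge k\eta$, accuracy gives $Q(w)\ge(1-1/k)^2D(w)$, so
$$\ln\frac1{Q(w)}\le\ln\frac1{D(w)}+\frac4k.$$
The other strings in $\mathcal S$ have total probability at most $Vk\eta$. Each can be spelled out at a cost of at most $\ln k+h\le2h$, so together they contribute at most $1/k$. Finally, $\ln x\le x-1$ gives
$$\sum_{w\in\mathcal S}D(w)\ln\frac{P_G(w)}{D(w)}\le1-D(\mathcal S)\le\tau.$$
Combining these bounds,
$$\sum_{w\in\mathcal S}D(w)\ln\frac1{Q(w)}\le\sum_{w\in\mathcal S}D(w)\ln\frac1{P_G(w)}+\tau+\frac5k.\tag{3}$$

**Other strings.** Each contracted parse tree of $w$ gives a derivation of $w$ in $\hat G(g)$. Apply $\mathrm S\to\mathrm X$, use one rule for each fork and each template in $\mathcal F$, and spell out the remaining templates. The probability of this derivation is at most $Q(w)$.

By part 1 of Lemma 3.1, the spelled-out templates cost at most $3\eta Vh\le1/k$ in expectation. Since $\|g\|_1\le K\bar n$, we obtain
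$$\sum_{w\notin\mathcal S}D(w)\ln\frac1{Q(w)}\le\tau\ln(4k)+\frac1k+\sum_{r\in\mathcal F}\mu(r)\ln\frac{K\bar n}{g(r)}.\tag{4}$$

Put $\theta=\bar n/k$. For $r\in\mathcal F$, the quantities $\mu(r),\rho(r),g(r)$ are positive, and
$$\ln\frac{K\bar n}{g(r)}=\ln\frac1{\rho(r)}+\ln\frac{\theta\rho(r)}{\mu(r)}+\ln\frac{\theta\mu(r)}{K\bar n\,g(r)}+2\ln(Kk).$$
Multiply by $\mu(r)$, sum over $\mathcal F$, and apply $\ln x\le x$ to the two middle terms. The first of them contributes at most $\theta$ because $\sum_r\rho(r)\le1$. The second contributes at most $\theta$ by adequacy. Since $\rho\le1$, we get
$$\sum_{r\in\mathcal F}\mu(r)\ln\frac{K\bar n}{g(r)}\le\sum_r\mu(r)\ln\frac1{\rho(r)}+\frac{2\bar n}k+2\tau\ln(Kk).\tag{5}$$

**Conclusion.** Combining (3), (4), (5) and part 3 of Lemma 3.1,
$$L_D(\hat G(g))\le L_D(G)+\tau\,\big(1+\ln4+3\ln k+2\lambda+2\ln K\big)+8\bar n/k.$$
We have $1+\ln4+3\ln k\le2\lambda$ and $\ln K=8\lambda$, so the middle term is at most $20\lambda\tau$. By part 2 of Lemma 3.1 and $W=320\lambda/c$, this is at most $c\,L_D(G)+320\lambda\bar n/k$. The claim follows since $\lambda\ge1$. ∎

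#### Proof of Theorem 3.3

Let $k\ge\max(2,N)$ be the least integer with $328\lambda N/k\le\varepsilon$. Then $k\le(MN/\varepsilon)^{O(1)}$, and Lemma 2.1 gives an accurate sample of the stated size. The algorithm enumerates $O(N^4)$ windows and skip-grams per string, which gives the time bound.

Fix any $G\in\mathcal G_M$ with finite cross-entropy. Distinct pieces own disjoint sets of positions, and every piece other than a fork owns at least one. Therefore
$$\mu(u),\ \mu(u\mathrm X),\ \mu(\mathrm Xu)\le f(u),\qquad\mu(u\mathrm Xv)\le C(u,v),\qquad\sum_{r\ne\mathrm{XX}}\mu(r)\le\bar n.\tag{6}$$
For $r\in\mathcal F$, accuracy gives $g(r)\ge\mu(r)-\eta\ge\mu(r)/2$. So $\sum_{\mathcal F}\mu(r)^2/g(r)\le2\bar n$. Moreover, $\|g\|_1\le3N^2+N^4\le4k^4\le K$.

Thus $g$ is adequate, and Lemma 3.2 gives $L_D(\hat G)\le(1+c)L_D(G)+\varepsilon$. Accuracy does not depend on $G$, so we may take the infimum over $G$. ∎

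### A.2 Context-free Sources

#### Proof of Lemma 4.2

Fix a parse tree $T$ of positive probability and a skip-gram $I=(i,i']$, $J=(j,j']$. The nodes whose spans contain the gap form a path from the root down to a node $z$. Either $z$ is a leaf whose span is the gap, or the boundary between its two children lies strictly inside the gap.

A node on this path is a *bridge* if its span lies within $(i,j']$. The bridges form a lower segment of the path, possibly empty. The skip-gram is linked exactly when two bridges differ in both endpoints.

Each edge of the path defines a *step*, which consists of the rule at the upper node and the subtree of its child off the path. It is a *left* or *right* step according to the side of that subtree. A left step changes only the left endpoint of the span, and a right step only the right endpoint. So the skip-gram is unlinked exactly when all steps between bridges have the same direction.

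**Row and column sums.** If the skip-gram is linked, there is a left step between two bridges. Its lower node is a right child whose span $(p,q]$ satisfies $i<p\le i'$ and $j\le q\le j'$.

The nodes with a given left endpoint form a chain in which all but the highest are left children. So for fixed $T$ and $I$, at most $k$ right children have their left endpoint in $(i,i']$. For each of them, at most $\sum_{l=1}^k(l+1)\le2k^2$ windows $J$ satisfy $j\le q\le j'$. Thus $I$ is linked to at most $2k^3$ windows on its right. Taking expectations bounds the row sums. The column sums are symmetric.

**Cutting an unlinked tree.** Let $(T,I,J)$ be unlinked. Let $x$ be the highest bridge and $y$ the lowest node of the path that is not a bridge, when these exist. We cut $T$ into the following parts and color them.

1. *Bottom.* The rule at $z$ is red. If $z$ is not a leaf, its left subtree is red and its right subtree is blue.
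2. *Run.* If there are at least two bridges, the run consists of the steps between them. It is red if they are left steps, and blue if they are right steps.
3. *Top step.* If $x$ and $y$ both exist, the step between them is red if it is a left step, and blue otherwise.
4. *Context.* If $y$ exists, the context is the (possibly trivial) partial tree obtained by leaving $y$ unexpanded. Let $(p,q]$ be the span of $y$. The context is blue if $p<i$. Otherwise it is red, and then $q>j'$ because $y$ is not a bridge.

All leaves of $I$ are red, and all leaves of $J$ are blue.

The *signature* of the triple records whether $z$ is a leaf, and whether each of parts 2–4 is absent, red or blue. It also records the labels of $y$, $x$, $z$ and the right child of $z$, where these exist. There are at most $2\cdot3^3M^4=54M^4$ signatures. The *red data* are the red parts with the leaves of $I$ marked. The *blue data* are the blue parts with the leaves of $J$ marked.

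**Exchanging parts.** Take two unlinked triples with the same signature. Glue the red data of the first to the blue data of the second. The labels agree at all junctions, so the result is a parse tree. We claim that its marked leaves form an unlinked skip-gram whose cut returns the same signature and the same red and blue data.

Call the *center* the boundary between the children of $z$, or $z$ itself if it is a leaf. Consider the subtree of $y$, or the whole tree if $y$ is absent. Inside it, all leaves to the left of the center are red, so they are exactly as in the first tree. If the context is red, the leaves further left are also as in the first tree. If the context is blue or absent, then $I$ lay inside this subtree in the first tree.

In every case, the marked red leaves form a window $I$ with the same content as in the first tree. Moreover, the center and the left endpoints of $y,x,z$ keep their positions relative to $I$. Symmetrically, the marked blue leaves form a window $J$ as in the second tree, and the center and the right endpoints of $y,x,z$ keep their positions relative to $J$. Here we use that $J$ lay inside the subtree of $y$ when the context is red.

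It follows that $z$ is still the lowest node containing the gap, and that $x$ is still a bridge. The node $y$ is still not a bridge, and the context keeps its color. Indeed, if the context is blue, then $p<i$ by the first tree. If it is red, then $p\ge i$ by the first tree and $q>j'$ by the second. The run has a single direction, so the skip-gram is unlinked. This proves the claim.

**Conclusion.** The triples with a given signature are thus in bijection with the product of their set of red data and their set of blue data. The probability of a tree is the product of its red and its blue rule probabilities. The content of $I$ depends only on the red data, and the content of $J$ only on the blue data. Each signature therefore contributes an outer product to $C^{\mathrm{un}}$. All sums converge because $C(u,v)\le\mathbb E|w|^2$. ∎

#### Proof of Theorem 4.1

Let $k\ge2$ be the least integer with $328\lambda/k\le\varepsilon$. Then $k\le(M/\varepsilon)^{O(1)}$, and Lemma 2.1 gives an accurate sample of the stated size. Every string in $U$ occurs in the sample, so the algorithm runs in time polynomial in the total length of the sample. Since $L_D(G)=H(D)$, Lemma 3.2 reduces the theorem to showing that $g$ is adequate.

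**Consequences of accuracy.** Every $u$ with $f(u)\ge3\eta$ lies in $U$. In particular, $U$ is nonempty, since some terminal $a$ has $f(a)\ge1/|\Sigma|\ge3\eta$. On $U$ we have $\hat f/2\le f\le2\hat f$, so $F\le2\sum_uf(u)\le2k\bar n$. Finally, $\|(\hat C-C)^\circ\|_{\mathrm F}\le1$.

**The residual.** For unit vectors $\xi,\zeta$, Cauchy–Schwarz and Lemma 4.2 give
$$\big|\xi^\top(C^{\mathrm{lk}})^\circ\zeta\big|\le\Big(\sum_{u,v}\frac{C^{\mathrm{lk}}(u,v)\,\xi_u^2}{\hat f(u)}\Big)^{1/2}\Big(\sum_{u,v}\frac{C^{\mathrm{lk}}(u,v)\,\zeta_v^2}{\hat f(v)}\Big)^{1/2}\le4k^3.$$
Hence $\|(\hat C-C^{\mathrm{un}})^\circ\|_{\mathrm{op}}\le4k^3+1$. The matrix $C^{\mathrm{un}}$ is a candidate in step 1 of the algorithm, so $\|(\hat C-A)^\circ\|_{\mathrm{op}}\le4k^3+2$.

It follows that $(A-C^{\mathrm{un}})^\circ$ has operator norm at most $8k^3+3$ and rank at most $108M^4$. Its Frobenius norm is thus at most $11M^2(8k^3+3)$. Define
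$$\Gamma=R-C^{\mathrm{lk}}=(\hat C-C)-(A-C^{\mathrm{un}}),\qquad\gamma=100k^3M^2.$$
Then
$$\sum_{u,v\in U}\frac{\Gamma(u,v)^2}{\hat f(u)\hat f(v)}\le\gamma^2.\tag{7}$$

**Total score.** By (7) and Cauchy–Schwarz, $\sum_{u,v}|\Gamma(u,v)|\le\gamma F$. By Lemma 4.2, the entries of $C^{\mathrm{lk}}$ on $U\times U$ sum to at most $4k^3F$. Therefore
$$\|g\|_1=4F+\sum_{u,v}|R(u,v)|\le(4+4k^3+\gamma)F\le4\gamma k\bar n.$$

**Second moment.** Let $r\in\mathcal F$. If $r$ is $u$, $u\mathrm X$ or $\mathrm Xu$, then $f(u)\ge\mu(r)\ge3\eta$ by (6). So $u\in U$ and $\mu(r)^2/g(r)\le2\mu(r)$.

Now let $r=u\mathrm Xv$ with $u,v$ nonempty. Again $f(u),f(v)\ge\mu(r)$, so $u,v\in U$. The two windows of a piece with this template are linked, as its root and its hole witness. Since $D=P_G$, the tree in the definition of $\mu$ is distributed according to $G$. Hence
$$\mu(r)\le C^{\mathrm{lk}}(u,v)\le|R(u,v)|+|\Gamma(u,v)|.$$
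If $\mu(r)\le2|R(u,v)|$, then $\mu(r)^2/g(r)\le2\mu(r)$. Otherwise $\mu(r)\le2|\Gamma(u,v)|$, and the product term in $g$ gives
$$\frac{\mu(r)^2}{g(r)}\le\frac{4F\,\Gamma(u,v)^2}{\hat f(u)\hat f(v)}.$$
Summing with (6) and (7),
$$\sum_{r\in\mathcal F}\frac{\mu(r)^2}{g(r)}\le2\bar n+4F\gamma^2\le9k\gamma^2\bar n.$$
Finally, $4\gamma k\le9k\gamma^2=9\cdot10^4k^7M^4\le2^8M^8(k+1)^{16}=K$. So $g$ is adequate. ∎

#### Proof of Corollary 4.3

The weights $(2|\Sigma|)^{-|w|}$ sum to $1$ over nonempty strings, so $H(D)\le\bar n\ln(2|\Sigma|)$ by Gibbs' inequality. Apply Theorem 4.1 with $c=\varepsilon/(2\ln(2|\Sigma|))$ and with $\varepsilon/2$ in place of $\varepsilon$. ∎

### A.3 Optimality of the Exponent

#### Proof of Theorem 5.2

Suppose such a learner exists, and let $\ell=\lfloor1/(30c)\rfloor$.

**Encoding samples as strings.** Split the $\ell p$ coordinates into $\ell$ blocks of size $p$. Keep only the samples that have one nonzero entry in each block. Each sample is kept with probability at least $\ell!/\ell^\ell$, which does not depend on $p$.

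Write a kept sample as a string of length $\ell+1$. Its $i$-th symbol gives the position and the value of the nonzero entry in block $i$, and its last symbol is the label. The alphabet has size $p(p-1)+p=p^2$. Uniform labels give the uniform distribution $P_0$ on such strings, and a secret $s$ gives a distribution $P_s$.

**The grammar.** For $0\le i\le\ell$ and $z\in\mathbb F_p$, let $\mathrm A_{i,z}$ record that the first $i$ symbols contribute $z$ to $\langle x,s\rangle$. For $1\le i\le\ell$, let $\mathrm B_{i,d}$ emit a uniform $i$-th symbol among those that contribute $d$, omitting values of $d$ that cannot occur. The rule $\mathrm A_{i-1,z}\to\mathrm B_{i,d}\,\mathrm A_{i,z+d}$ has the probability that the $i$-th symbol contributes $d$. Finally, $\mathrm A_{\ell,z}$ emits $z$ plus noise.

With start symbol $\mathrm A_{0,0}$, this grammar generates $P_s$ with at most $M=(2\ell+1)p$ nonterminals. Since $1/c\le60\ell$, the learner needs at most $M^{0.6\kappa\ell}=o(p^{\kappa\ell})$ strings. We keep more than this many with probability $1-o(1)$.

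**The distinguisher.** Run the learner to obtain $Q$, take a fresh string $w$, and accept if $Q(w)\ge p^{1/4}P_0(w)$. Under $P_0$, Markov's inequality bounds the acceptance probability by $p^{-1/4}$.

Under $P_s$, we have $H(P_s)\le(2\ell+1)\ln p$. So with probability at least $0.9$, the learner achieves
$$\mathrm{KL}(P_s\,\|\,Q)\le0.1\ln p+\ell+1.$$
The negative part of $\ln(P_s/Q)$ has mean at most $\mathbb E_{P_s}[Q/P_s]\le1$. Its positive part thus has mean at most $0.1\ln p+\ell+2$. By Markov's inequality, $Q(w)\ge p^{-1/2}P_s(w)$ except with probability $0.2+o(1)$.

With probability at least $0.9$, the label of $w$ is correct, and then $P_s(w)\ge0.9\,p\,P_0(w)$. For large $p$, these events together imply acceptance. The distinguisher therefore accepts with probability at least $0.6-o(1)$ under $P_s$, which contradicts Assumption 5.1. ∎
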